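# On the largest spaces of quadratic forms with convex hull exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite relaxation of a quadratic program with $m$ quadratic constraints is known to describe the convex hull of the epigraph when the Hessians have the Kronecker structure of a quadratic matrix program with at least $m$ columns. We ask how large a linear space of $n\times n$ Hessians with this guarantee can be, and whether it must have such a structure. We show that every such space has a subspace of codimension at most $n-m+1$ that is built from real, complex and quaternionic quadratic matrix programs. We determine the largest dimension for all $n$ and $m$ in terms of sums-of-squares formulas, and in closed form for $n\ge 12m^3$. For fixed $m\geq3$ it is asymptotic to $n^2/(8\lceil m/4\rceil^2)$. If $4\mid m$, $m\mid n$ and $n\ge12m^3$, then quaternionic quadratic matrix programs form the only extremal space.

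## 1 Introduction

Consider quadratic functions $q_i(x)=x^\top A_ix+2b_i^\top x+c_i$ on $\mathbb R^n$, for $i=0,\dots,m$, and the quadratically constrained quadratic program (QCQP)
$$\inf_{x\in\mathbb R^n}\{q_0(x):\ q_i(x)\le0,\ \forall i\in[m]\}.\tag{1}$$
We call $A_0,\dots,A_m\in\mathbb S^n$ its Hessians. The standard semidefinite program (SDP) relaxation of (1) has *objective value exactness* if it has the same optimal value as (1). It has *convex hull exactness* if its projected epigraph is the convex hull of the epigraph of (1).

Several basic exactness results restrict only the Hessians and the number of constraints, apart from a regularity assumption. Objective value exactness holds for one constraint in real variables [5], two in complex variables [3, 5], and four in quaternionic variables [7]. Beck proves it for quadratic matrix programs (QMPs), whose Hessians lie in $I_k\otimes\mathbb S^r$, when $k\ge m$ [1], and also treats complex QMPs [2]. Wang and Kılınç-Karzan prove convex hull exactness for real QMPs, first when $k\ge m+2$ [14] and then when $k\ge m$ [15].

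Each of these results exhibits a linear space from which the Hessians may be drawn freely. We call a space *$m$-exact* if it guarantees convex hull exactness with $m$ constraints (Definition 1). This paper asks the converse question:

> How large can an $m$-exact subspace of $\mathbb S^n$ be, and must it come from a QMP?

We are not aware of earlier work on this question. Let $D(n,m)$ denote the largest dimension.

Theorem 1 shows that every $m$-exact space has a subspace of codimension at most $n-m+1$ that consists, up to a redundant summand, of direct sums of real, complex and quaternionic QMP Hessians. Since $D(n,m)$ grows quadratically in $n$, QMP structure accounts for almost all of a large $m$-exact space.

Theorem 2 gives an exact formula for $D(n,m)$, for all $n\ge m$, in terms of Hurwitz's sums-of-squares problem. Theorem 3 evaluates the formula. For example, if $m\ge3$ and $n=m+4\lceil m/4\rceil r\ge12m^3$, then
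$$D(n,m)=\begin{cases}(r+1)(2r+1)&\text{if }m\ne5,\\ (r+1)(2r+1)+4r&\text{if }m=5.\end{cases}$$
When $4\mid m$, this is asymptotically four times the dimension of the space in [15]. Theorem 4 shows that the extremal space is then unique up to a change of variables. It also characterizes the complex and quaternionic Hermitian forms in at least three variables as the only extremal spaces for two and four constraints.

### 1.1 Notation

Let $[m]=\{1,\dots,m\}$ and let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. We write $A\succeq0$ if $A$ is positive semidefinite (PSD) and $A\succ0$ if it is positive definite. A matrix is *scalar* if it is a real multiple of the identity. A real linear map $X$ between Euclidean spaces is *conformal* if $X^\top X$ is scalar. A *congruence* is a map $B\mapsto T^\top BT$ with $T$ invertible.

The letter $\mathbb F$ stands for $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$, and $d\in\{1,2,4\}$ is its real dimension. We regard $\mathbb F^{r\times s}$ as a Euclidean space with inner product $\operatorname{Re}\operatorname{tr}(XY^*)$. All dimensions are real dimensions.

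## 2 Preliminaries

The epigraph of (1) and its projected SDP relaxation are
$$\begin{aligned}\mathcal S&=\{(x,t):\ q_0(x)\le2t,\ \ q_i(x)\le0\ \forall i\in[m]\},\\ \mathcal S_{\rm SDP}&=\{(x,t):\ \exists Y\succeq0,\ \ q_0(x)+\langle A_0,Y\rangle\le2t,\ \ q_i(x)+\langle A_i,Y\rangle\le0\ \forall i\in[m]\}.\end{aligned}$$
We use the regularity assumption of [15].

**Assumption 1.** Some nonnegative combination of $A_0,\dots,A_m$ is positive definite.

**Fact 1** ([15, Lemma 2]). *Under Assumption 1, $\operatorname{conv}(\mathcal S)=\mathcal S_{\rm SDP}$ if and only if no point of $\mathcal S_{\rm SDP}\setminus\mathcal S$ is an extreme point of $\mathcal S_{\rm SDP}$.*

**Definition 1.** A linear space $\mathcal L\subseteq\mathbb S^n$ containing a positive definite matrix is *$m$-exact* if $\operatorname{conv}(\mathcal S)=\mathcal S_{\rm SDP}$ for every QCQP (1) that has Hessians in $\mathcal L$ and satisfies Assumption 1.

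This property has a spectral description. The rounding step in its proof adapts the QMP argument of [15, Section 4.1].

**Lemma 1.** *Suppose $\mathcal L\subseteq\mathbb S^n$ contains a positive definite matrix. The following are equivalent.*

- *(a) $\mathcal L$ is $m$-exact.*
- *(b) Every singular PSD matrix in $\mathcal L$ has nullity at least $m$.*
- *(c) Every matrix in $\mathcal L$ that is not PSD has at least $m$ negative eigenvalues.*

*In particular, $m$-exactness requires $n\ge m$.*

*Proof.* All three properties are invariant under congruence, so assume $I\in\mathcal L$. Then (b) and (c) both say that the smallest eigenvalue of every matrix in $\mathcal L$ has multiplicity at least $m$.

Suppose (b) fails for $A\in\mathcal L$. Choose $b_1,\dots,b_m$ that span $\ker A$ and sum to zero, and set
$$q_0(x)=x^\top Ax-\|x\|^2,\qquad q_i(x)=\|x\|^2+2b_i^\top x-1\quad(i\in[m]).$$
Assumption 1 holds. Taking $Y=uu^\top$ for a unit vector $u\in\ker A$ shows that $(0,-\frac12)\in\mathcal S_{\rm SDP}$. If $x$ is feasible, averaging the constraints gives $\|x\|\le1$, so $q_0(x)\ge-1$. Equality would force $\|x\|=1$, $x\in\ker A$, and $b_i^\top x\le0$ for all $i$. The last two conditions give $x=0$, a contradiction. Thus $t>-\frac12$ on $\operatorname{conv}(\mathcal S)$, and (a) fails.

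Now suppose (b) holds. Let $\pi$ be the orthogonal projection of $\mathbb S^n$ onto $\mathcal L$, and let $\mathcal C=\pi(\{Y\succeq0:\operatorname{tr}Y=1\})$. We claim that for every extreme point $G$ of $\mathcal C$ there is an $m$-dimensional subspace $U\subseteq\mathbb R^n$ with
$$\pi(vv^\top)=\|v\|^2G\qquad\forall v\in U.$$
If $G$ is the unique minimizer of $\langle B,\cdot\rangle$ on $\mathcal C$ for some $B\in\mathcal L$, take $U$ inside the bottom eigenspace of $B$. Every extreme point is a limit of such exposed points [11, Theorem 18.6], so the claim follows by compactness of the Grassmannian.

Let $(x,t)\in\mathcal S_{\rm SDP}\setminus\mathcal S$, with witness $Y\neq0$. Write $\pi(Y)=\delta G+\pi(Y')$ with $G$ extreme in $\mathcal C$, $\delta>0$ and $Y'\succeq0$. Take $U$ as above and a unit vector $u\in U$. On the $(m+1)$-dimensional space $U\times\mathbb R$, define
$$L_i(v,\sigma)=2\langle A_ix+b_i,v\rangle+\sigma\,u^\top A_iu .$$
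Choose $(v,\sigma)\neq0$ on which $L_1,\dots,L_m$ vanish, and set $2t'=L_0(v,\sigma)$. For small $|\alpha|$, the matrix $Y_\alpha=Y'+(\delta+\alpha\sigma-\alpha^2\|v\|^2)uu^\top$ is PSD, and
$$q_i(x+\alpha v)+\langle A_i,Y_\alpha\rangle=q_i(x)+\langle A_i,Y\rangle+\alpha L_i(v,\sigma)\qquad(0\le i\le m).$$
Hence $(x,t)+\alpha(v,t')\in\mathcal S_{\rm SDP}$. If $(v,t')$ were zero, then $u^\top A_iu=0$ for all $i$, contrary to Assumption 1. Fact 1 now gives (a). ∎

**Remark 1.** The counterexample in this proof is strictly feasible and has a compact feasible set, so its relaxation has a positive gap. All our results therefore also hold if Definition 1 is stated with objective value exactness.

**Definition 2.** Let $\mathcal H(\mathbb F,r,s)$ be the space of operators $Y\mapsto ZY$ on $\mathbb F^{r\times s}$, where $Z\in\mathbb F^{r\times r}$ is Hermitian. A triple $\beta=(\mathbb F,r,s)$ with $r\geq1$ and $ds\ge m$ is a *block*. Its *size* is $drs$.

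These operators are the Hessians of QMPs over $\mathbb F$ with $s$ columns. The space $\mathcal H(\mathbb F,r,s)$ has dimension $r+d\binom r2$, and all its eigenvalue multiplicities are multiples of $ds$. By Lemma 1, $\mathcal H(\beta)$ is $m$-exact for every block $\beta$.

**Definition 3.** Let $h_m(\mathbb F,s)$ be the largest dimension of a linear space of conformal maps $\mathbb R^m\to\mathbb F^{1\times s}$ that is closed under left multiplication by $\mathbb F$.

Thus $h_m(\mathbb R,N)$ is the largest $e$ admitting a Hurwitz formula
$$(x_1^2+\dots+x_e^2)(y_1^2+\dots+y_m^2)=z_1^2+\dots+z_N^2$$
with $z$ bilinear in $(x,y)$. When $ds\ge m$,
$$d\le h_m(\mathbb F,s)\le h_m(\mathbb R,ds)\le ds.\tag{2}$$
For the first inequality, take the $\mathbb F$-multiples of one isometric embedding. For the last, note that evaluation at a nonzero vector is injective on a space of conformal maps.

We will need two classical results.

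**Fact 2** (Wedderburn; see [10]). *Let $\mathcal A$ be a real algebra of operators on a Euclidean space $W$ that contains $I$ and is closed under transposition. There is an isometry $W\cong\bigoplus_a\mathbb F_a^{r_a\times s_a}$ under which $\mathcal A$ is $\bigoplus_a\mathbb F_a^{r_a\times r_a}$, acting by left multiplication.*

**Fact 3** (Hopf–Stiefel; see [12, Chapter 12]). *If $j>N-m\geq0$ and $\binom Nj$ is odd, then $h_m(\mathbb R,N)\le j$.*

## 3 The structure of exact spaces

### 3.1 Regular boundary points

Fix an $m$-exact space $\mathcal L$, and let $\partial\mathcal L$ be the set of its singular PSD matrices. For $A\in\partial\mathcal L$, set
$$\mathcal L_A=\{B\in\mathcal L:\ker B\supseteq\ker A\}.$$

**Definition 4.** A matrix $A\in\partial\mathcal L$ is *regular* if every $A'\in\partial\mathcal L$ near $A$ has the same nullity as $A$ and satisfies $\dim\mathcal L_{A'}\ge\dim\mathcal L_A$.

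Regular matrices are dense in $\partial\mathcal L$. Indeed, nullity is upper semicontinuous, so in any nonempty relatively open subset of $\partial\mathcal L$, a lexicographic minimizer of $(\dim\ker A,\dim\mathcal L_A)$ is regular.

Let $A\in\partial\mathcal L$ have nullity $k$, and let $P\in\mathcal L$ be positive definite. Splitting $\mathbb R^n$ into $\ker A$ and its $P$-orthogonal complement gives coordinates in which
$$A=0_k\oplus I_{n-k},\qquad P=I_k\oplus P_{22}.$$
We call such coordinates *adapted* to $(A,P)$. In them, we partition each $B\in\mathcal L$ in the same way and define
$$\mathcal E=\{B_{21}:B\in\mathcal L\}\subseteq\mathbb R^{(n-k)\times k},\qquad\mathcal Z=\{Z\in\mathbb S^{n-k}:0\oplus Z\in\mathcal L\}\cong\mathcal L_A.$$

**Lemma 2.** *Work in coordinates adapted to $(A,P)$.*

- *(a) Suppose the nullity is constant near $A$ in $\partial\mathcal L$. Then $B_{11}$ is scalar and $B_{21}$ is conformal for every $B\in\mathcal L$, and $\dim\mathcal L=1+\dim\mathcal E+\dim\mathcal Z$.*
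- *(b) Suppose $A$ is regular. Then $ZX\in\mathcal E$ for all $Z\in\mathcal Z$ and $X\in\mathcal E$.*

*Proof.* Fix $B\in\mathcal L$ and let $X=B_{21}$. Let $-\lambda(\tau)$ be the smallest eigenvalue of $P^{-1/2}(A+\tau B)P^{-1/2}$. Then $\lambda(\tau)=O(\tau)$ and
$$A(\tau):=A+\tau B+\lambda(\tau)P\in\partial\mathcal L.$$
For small $\tau$, this matrix has nullity $k$, and its lower right corner $M(\tau)=I+O(\tau)$ is invertible. Its $k\times k$ Schur complement therefore vanishes:
$$\tau B_{11}+\lambda(\tau)I_k=\tau^2X^\top M(\tau)^{-1}X=\tau^2X^\top X+O(\tau^3).$$
Taking traceless parts shows first that $B_{11}$ is scalar and then that $X^\top X$ is scalar. The map $B\mapsto(B_{11},B_{21})$ has kernel $\mathcal L_A$ and sends $P$ to $(I,0)$, so its image is $\mathbb RI\times\mathcal E$. This proves (a).

For (b), note that $\ker A(\tau)$ is the column space of
$$K(\tau)=\begin{pmatrix}I_k\\-\tau M(\tau)^{-1}X\end{pmatrix}.$$
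The map $C\mapsto CK(\tau)$ on $\mathcal L$ has kernel $\mathcal L_{A(\tau)}$. By regularity, its rank for small $\tau$ is at most its rank $p$ at $\tau=0$. Choose $C_1,\dots,C_p\in\mathcal L$ such that the $C_jK(0)$ are linearly independent. For small $\tau\ne0$, the matrices
$$C_1K(\tau),\ \dots,\ C_pK(\tau),\ \ \tau^{-1}(0\oplus Z)K(\tau)$$
are linearly dependent, and hence so are their limits as $\tau\to0$. The last limit is $\binom{0}{-ZX}$. It therefore equals $CK(0)$ for some $C\in\mathcal L$, and $ZX=-C_{21}\in\mathcal E$. ∎

**Remark 2.** The relations in Lemma 2 resemble Ishi's axioms for matrix realizations of homogeneous cones [8] (see also [4, Theorem 2.1]), and the spaces in Lemma 4 below are of his type. Here the relations hold on a dense set of boundary points without any homogeneity assumption.

Part (b) makes $\mathcal E$ a module over the associative algebra generated by $\mathcal Z$. This is the source of the QMP structure.

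**Lemma 3.** *Let $A$ be regular, and let $W\subseteq\mathbb R^{n-k}$ be the sum of the ranges of the maps in $\mathcal E$. Then $W$ and $W^\perp$ are invariant under $\mathcal Z$. There are blocks $\beta_a=(\mathbb F_a,r_a,s_a)$ and an isometry $W\cong\bigoplus_a\mathbb F_a^{r_a\times s_a}$ such that:*

- *(a) $\mathcal Z|_W\subseteq\bigoplus_a\mathcal H(\beta_a)$.*
- *(b) $\mathcal E$ consists of all maps $\mathbb R^k\to W$ whose rows in the $a$th summand lie in $E_a$. Here $E_a$ is a nonzero space of conformal maps $\mathbb R^k\to\mathbb F_a^{1\times s_a}$, closed under left multiplication by $\mathbb F_a$.*

*In particular, $\dim\mathcal E\le\sum_ar_a\,h_m(\mathbb F_a,s_a)\le\dim W$.*

*Proof.* Invariance follows from Lemma 2(b) and symmetry. Apply Fact 2 to the algebra $\mathcal A$ generated by $\mathcal Z|_W$. Its self-adjoint elements form $\bigoplus_a\mathcal H(\beta_a)$, which gives (a).

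By Lemma 2(b), $\mathcal A\mathcal E\subseteq\mathcal E$. Multiplying by a matrix with a single nonzero entry isolates one row of a map in $\mathcal E$, scales it by an element of $\mathbb F_a$, and moves it to any row of the same summand. So $\mathcal E$ has the form in (b). The maps in $E_a$ are conformal by Lemma 2(a), and $E_a\ne0$ by the definition of $W$.

A nonzero conformal map is injective, so $d_as_a\ge k\ge m$ and $\beta_a$ is a block. Restriction to $\mathbb R^m\subseteq\mathbb R^k$ is injective on $E_a$, so $\dim E_a\le h_m(\mathbb F_a,s_a)$. The last inequality follows from (2). ∎

### 3.2 Necessity of the QMP structure

Iterating Lemma 3 gives a converse to the QMP exactness results.

**Theorem 1.** *Let $\mathcal L\subseteq\mathbb S^n$ be $m$-exact. There are a subspace $\mathcal L_*\subseteq\mathcal L$ of codimension at most $n-m+1$, a list of blocks $\beta_a$, and a congruence, after which every matrix in $\mathcal L_*$ has the form*
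$$0\oplus H\oplus R,\qquad H\in\textstyle\bigoplus_a\mathcal H(\beta_a).\tag{3}$$
*The summand $R$ is redundant: on $\mathcal L_*$, $H\succeq0$ implies $R\succeq0$.*

*Proof.* We maintain a subspace $\mathcal M\subseteq\mathcal L$ of matrices of the form (3) that contains an element $P$ with $H_P\oplus R_P\succ0$. Initially $\mathcal M=\mathcal L$ and the first two summands are absent. By Lemma 1(c), $\mathcal M$ is $m$-exact once its zero summand is deleted.

If $R$ is redundant on $\mathcal M$, stop. Otherwise, some element has $H\succeq0$ and $R\not\succeq0$. Adding a positive multiple of $P$ gives an element of $\partial\mathcal M$ with $H\succ0$. By density, there is a regular $A=H_A\oplus R_A$ with $H_A\succ0$.

Choose coordinates adapted to $(A,P)$ separately on the two summands. On the first, use the congruence by $H_A^{-1/2}$, which preserves $\bigoplus_a\mathcal H(\beta_a)$. On the second, use coordinates adapted to $(R_A,R_P)$. Since $\ker A$ lies in the second summand, so does the space $W$ of Lemma 3.

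By that lemma, $\mathcal M_A$ again has the form (3), with $\ker A$ moved to the zero summand and $W$ moved to the $H$ summand. Replace $\mathcal M$ by $\mathcal M_A$ and $P$ by $A$. The dimension drops by $1+\dim\mathcal E\le1+\dim W$.

The $R$ summand shrinks at every step, so the process stops after $j$ steps, say. We have $j\ge1$ because $\mathcal L$ contains a negative definite matrix. If $w$ is the final size of $H$, then $jm+w\le n$. The total codimension is thus at most $j+w\le n-m+1$. ∎

**Remark 3.** Kippenhahn conjectured that a repeated factor in the characteristic polynomial of a Hermitian pencil forces the pencil to be reducible. Laffey [9] disproved this, and recent work gives criteria for when a decomposition exists [13]. Theorem 1 assumes only that the smallest eigenvalue is always multiple. It obtains a decomposition for every such space, at the cost of at most $n-m+1$ dimensions. Remark 4 shows that this cost is nearly optimal.

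### 3.3 A formula for the largest dimension

**Definition 5.** The *value* of a block $\beta=(\mathbb F,r,s)$ is
$$f(\beta)=r+d\binom r2+r\,h_m(\mathbb F,s).$$
Let $\Phi(N)$ be the largest total value of a (possibly empty) list of blocks of total size at most $N$. A list attaining this value is *optimal for $N$*.

**Lemma 4.** *For $n\ge m$, there is an $m$-exact subspace of $\mathbb S^n$ of dimension $1+\Phi(n-m)$.*

*Proof.* Take a list $(\beta_a)$ that is optimal for $n-m$, and spaces $E_a$ attaining $h_m(\mathbb F_a,s_a)$. Let $\mathcal E$ consist of the maps $\mathbb R^m\to\bigoplus_a\mathbb F_a^{r_a\times s_a}$ whose rows in the $a$th summand lie in $E_a$. Each such map is conformal, because its rows are. Let $\mathcal L$ consist of the matrices
$$B=\begin{pmatrix}tI_m&X^\top\\X&Z\end{pmatrix}\oplus tI,\qquad t\in\mathbb R,\quad X\in\mathcal E,\quad Z\in\textstyle\bigoplus_a\mathcal H(\beta_a),$$
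where the last summand fills any unused coordinates. This space contains $I$ and has the stated dimension.

We verify Lemma 1(c). Let $B\not\succeq0$. If $t<0$ or $Z\not\succeq0$, then a principal submatrix of $B$ already has $m$ negative eigenvalues. Otherwise, replace $B$ by $B+\epsilon I\not\succeq0$ for small $\epsilon>0$, so that $Z\succ0$. Since $Z^{-1/2}X\in\mathcal E$, the Schur complement $tI_m-X^\top Z^{-1}X$ is scalar. It is not PSD, so it has $m$ negative eigenvalues. ∎

**Lemma 5.** *Every $m$-exact $\mathcal L\subseteq\mathbb S^n$ satisfies $\dim\mathcal L\le1+\Phi(n-m)$. Suppose equality holds and $A\neq0$ is regular. Then, in any adapted coordinates, the blocks of Lemma 3 form a nonempty sublist of an optimal list for $n-m$, and $\mathcal Z|_W=\bigoplus_a\mathcal H(\beta_a)$.*

*Proof.* We use induction on $n$. The case $\dim\mathcal L=1$ is trivial. Otherwise $\partial\mathcal L\ne\{0\}$, so there is a regular $A\neq0$. Its nullity $k$ satisfies $m\le k<n$.

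Suppose $\mathcal E=0$. The space $\mathcal Z\subseteq\mathbb S^{n-k}$ is $m$-exact by Lemma 1(c). The block $(\mathbb R,1,m)$ has value at least $2$, so
$$\dim\mathcal L=1+\dim\mathcal Z\le2+\Phi(n-k-m)\le\Phi(n-m).$$
In this case the bound is strict.

Suppose $\mathcal E\ne0$. Let $n_0=n-k-\dim W$ and $\mathcal N=\{Z\in\mathcal Z:Z|_W=0\}$. Consider the space
$$\{tI_m\oplus(tI+Z|_{W^\perp}):\ t\in\mathbb R,\ Z\in\mathcal N\}\subseteq\mathbb S^{m+n_0}.$$
It contains $I$ and has dimension $1+\dim\mathcal N$. It also satisfies Lemma 1(c). This is clear when $t<0$, and when $t\ge0$ the negative eigenvalues are those of $0\oplus(tI+Z)\in\mathcal L$.

As $m+n_0<n$, induction gives $\dim\mathcal N\le\Phi(n_0)$. By Lemmas 2 and 3,
$$\dim\mathcal L=1+\dim\mathcal E+\dim(\mathcal Z|_W)+\dim\mathcal N\le1+\sum_af(\beta_a)+\Phi(n_0)\le1+\Phi(n-m).$$
The last step appends an optimal list for $n_0$ to $(\beta_a)$ and uses $\dim W+n_0\le n-m$. If $\dim\mathcal L=1+\Phi(n-m)$, both inequalities are tight, which gives the second statement. ∎

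Together, Lemmas 4 and 5 determine the largest dimension.

**Theorem 2.** *For all $n\ge m\ge1$, we have $D(n,m)=1+\Phi(n-m)$.*

**Remark 4.** Let $m=3$ and $n=4r+3$ with $r\ge3$. The block $(\mathbb H,r,1)$ shows that $D(n,3)\ge(r+1)(2r+1)$. On the other hand, redundancy implies that an element of $\mathcal L_*$ in Theorem 1 is determined by $H$. Suppose the blocks with $ds\ge4$ have $p$ rows in total, and the blocks with $ds=3$, which are real, have $p'$. Then $4p+3p'\le n$ and
$$\dim\mathcal L_*\le p(2p-1)+\tfrac12p'(p'+1)\le r(2r-1)+1.$$
For the last step, put $p'=(n-4p)/3$ and use convexity in $p\in[0,r]$. So codimension $4r=n-3$ can be necessary in Theorem 1, where the bound is $n-2$.

## 4 Explicit values and extremal spaces

A list of total size $N<2m$ has at most one block, and that block has one row. By (2),
$$\Phi(N)=0\quad\text{if }N<m,\qquad\Phi(N)=1+h_m(\mathbb R,N)\quad\text{if }m\le N<2m.\tag{4}$$
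Thus $D(n,m)=2+h_m(\mathbb R,n-m)$ for $2m\le n<3m$. In particular, $D(2m,m)-2$ is the Radon–Hurwitz number of $m$. Sums-of-squares formulas are therefore unavoidable in Theorem 2. We now show that for large $n$ only a few of them matter, and that these can be computed.

### 4.1 Conformal maps of small codimension

**Lemma 6.** *Let $m\ge3$ and $s=\lceil m/4\rceil$.*

- *(a) Let $m\le\ell<4s$. Then $h_m(\mathbb R,\ell)=2$ if $\ell=m$ is even, and $h_m(\mathbb R,\ell)=\ell-m+1$ otherwise.*
- *(b) We have $h_m(\mathbb H,s)=4$ if $m\ne5$, and $h_5(\mathbb H,2)=8$.*

*Proof.* (a) Here $4s-3\le m\le\ell\le4s-1$. In each of the six cases, the claimed value $j$ exceeds $\ell-m$ and $\binom\ell j$ is odd, so Fact 3 gives the upper bound. The value $2$ is claimed only when $m\le4s-2\le\ell$. It is attained by complex scalars acting on $\mathbb R^m\subseteq\mathbb C^{2s-1}\subseteq\mathbb R^\ell$. The value $3$ is claimed only for $(m,\ell)=(4s-3,4s-1)$. It is attained by the imaginary quaternions, which map $\mathbb H^{s-1}\times\mathbb R$ into $\mathbb H^{s-1}\times\operatorname{Im}\mathbb H$.

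(b) The number $h_m(\mathbb H,s)$ is a multiple of $4$ between $4$ and $4s$. This settles $s=1$. For $m=5$, write $v=(u,t)\in\mathbb H\times\mathbb R$ and set
$$Xv=(u,\ t),\qquad X'v=(-t,\ \bar u).$$
These maps are isometric and satisfy $(Xv)(X'v)^*=0$. Hence $\mathbb HX+\mathbb HX'$ is an $8$-dimensional space of conformal maps.

Now let $m\ge6$, and suppose a space $E$ as in Definition 3 has dimension greater than $4$. By polarization, there is an inner product $(\cdot,\cdot)$ on $E$ with $\langle Xv,X'v\rangle=(X,X')\|v\|^2$. Choose unit vectors $X,X'\in E$ with $X'\perp\mathbb HX$. Then $(Xv)(X'v)^*=0$ for all $v$.

Let $U=X\mathbb R^m\subseteq\mathbb H^{1\times s}$, which has codimension $c=4s-m\le3$. Let $\psi=X'X^{-1}$ on $U$. The real bilinear map $\omega(u,w)=u\,(\psi w)^*\in\mathbb H$ is alternating on $U$. Also $\omega(gu,w)=g\,\omega(u,w)$ whenever $g\in\mathbb H$ and $gu\in U$.

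For a unit imaginary quaternion $g$, let $U_g=U\cap gU$. Take anticommuting unit imaginary quaternions $g,g'$, and let $u\in U_g$ and $w\in U_{g'}$. Extracting the two scalars in the two possible orders gives
$$gg'\,\omega(u,w)=\omega(gu,g'w)=g'g\,\omega(u,w).$$
So $\omega(u,w)=0$. Therefore the left $\mathbb H$-span of $\psi(U_{g'})$ lies in $U_g^\perp=U^\perp+gU^\perp$, which has dimension at most $2c\le6$. The dimension of this span is a multiple of $4$, so
$$4s-2c\le\dim U_{g'}\le4.$$
As $m\ge6$, this leaves only $m=6$ and $s=c=2$.

In that case $U^\perp+gU^\perp$ is a quaternionic line for every $g$. The plane $U^\perp$ lies in such a line, so it has an orthonormal basis $y,g_0y$ with $g_0$ a unit imaginary quaternion. But then $U^\perp+g_0U^\perp=U^\perp$ has dimension $2$, a contradiction. ∎

### 4.2 Closed forms

**Theorem 3.**

- *(a) Let $m\in\{2,4\}$, $n\ge m$ and $p=\lfloor n/m\rfloor$. Then $D(n,m)=p+m\binom p2$.*
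- *(b) Let $m\ge3$, $n\ge12m^3$ and $s=\lceil m/4\rceil$. Write $n=m+4sr+\ell$ with $0\le\ell<4s$. Then*
$$D(n,m)=(r+1)(2r+1)+\begin{cases}4r&\text{if }m=5\\0&\text{if }m\neq5\end{cases}\ +\ \begin{cases}0&\text{if }\ell<m\\3&\text{if }\ell=m\text{ is even}\\\ell-m+2&\text{otherwise.}\end{cases}$$

*Proof.* (a) Let $g(j)=j+m\binom j2+mj$. This is the value of the block $(\mathbb F,j,1)$ with $d=m$. Consider any block $\beta=(\mathbb F,r',s')$ of size $w$, and let $j=\lfloor w/m\rfloor\geq r'$.

If $ds'<2m$, then $d\le m$ and $\binom{ds'}m$ is odd. By (2) and Fact 3, $h_m(\mathbb F,s')\le m$. Hence $f(\beta)\le g(r')\le g(j)$.

If $ds'\ge2m$, then $j\ge2r'$, and (2) gives
$$f(\beta)\le\binom{2r'}2+w\le\binom j2+mj+m-1<g(j).$$

The function $g$ is increasing and strictly superadditive on the positive integers. So $\Phi(N)=g(\lfloor N/m\rfloor)$, and (a) follows from Theorem 2. We record for later that if $N=rm$ with $r\ge2$, then the only optimal list is the single block $(\mathbb F,r,1)$ with $d=m$.

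(b) Since $s\le2m/5$, we have $n-m\ge180s^3$, and so $r\ge45s^2$. Call a block *principal* if it has the form $(\mathbb H,p,s)$. Its value is
$$F(p)=2p^2+(h_m(\mathbb H,s)-1)p.$$
As $F$ is strictly superadditive, an optimal list for $n-m$ has at most one principal block. Let it have $r-j$ rows, where $0\le j\le r$. We show that $j=0$.

Set $\delta=1/(9s)$. Every non-principal block $(\mathbb F,r',s')$ satisfies
$$\frac{4s^2}{ds'^2}\le1-\delta.$$
Indeed, $s'\ge s+1$ if $\mathbb F=\mathbb H$, $s'\ge\max(2,2s-1)\ge3s/2$ if $\mathbb F=\mathbb C$, and $s'\ge m\ge5s/2$ if $\mathbb F=\mathbb R$. By (2), a non-principal block of size $w$ has value at most
$$\frac{w^2}{2ds'^2}+\frac{3w}2\le(1-\delta)\frac{w^2}{8s^2}+\frac{3w}2.$$
This bound is superadditive in $w$, and the non-principal blocks have total size less than $4s(j+1)$. Also $F(r)-F(r-j)\ge4rj-2j^2$. So $F(r)$ exceeds the value of our list by at least
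$$G(j)=4rj-2j^2-2(1-\delta)(j+1)^2-6s(j+1).$$
The function $G$ is concave, and
$$G(1)\ge4r-10-12s>0,\qquad G(r)>(r+1)\big(2\delta(r+1)-4-6s\big)>0.$$
Hence $G>0$ on $[1,r]$, and optimality forces $j=0$.

Every optimal list therefore consists of $(\mathbb H,r,s)$ and a list that is optimal for $\ell$. Thus $D(n,m)=1+F(r)+\Phi(\ell)$. Since $\ell<4s<2m$, the formula follows from (4) and Lemma 6. ∎

**Remark 5.** For $\ell=0$ and $m\ne5$, an extremal space comes from quaternionic QMPs in an $(r+1)\times s$ variable whose first row is confined to a real $m$-dimensional subspace. For $m=5$, one takes instead an $(r+2)\times2$ variable whose first two rows have the form $\left(\begin{smallmatrix}u&t\\-t&\bar u\end{smallmatrix}\right)$, with $u\in\mathbb H$ and $t\in\mathbb R$. For fixed $m\ge3$ and $n\to\infty$, the dimensions compare as follows.

| Space | Asymptotic dimension |
|---|---|
| Real QMPs [1, 15] | $n^2/(2m^2)$ |
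| Complex QMPs [2] | $n^2/(4\lceil m/2\rceil^2)$ |
| Largest $m$-exact space | $n^2/(8\lceil m/4\rceil^2)$ |

**Remark 6.** Friedland and Loewy [6] determine the dimension that forces a subspace of $\mathbb S^n$ to contain *some* nonzero matrix whose largest eigenvalue has multiplicity at least $m$. By Lemma 1, after adjoining $I$, $D(n,m)$ is the largest dimension of a subspace in which *every* matrix has this property. Theorems 2 and 3 thus solve the companion problem.

### 4.3 Uniqueness of the extremal space

Lemma 5 describes the subspace $\mathcal L_A$ of an extremal space. The next lemma lets us recover the rest.

**Lemma 7.** *Suppose $\mathbb F=\mathbb H$ or $s=1$. Let $q$ be a real quadratic form on $\mathbb F^{r\times s}$. Suppose that for every $z\in\mathbb F^{r\times1}$, the form $y\mapsto q(zy)$ on $\mathbb F^{1\times s}$ is a multiple of $\|y\|^2$. Then the symmetric operator of $q$ lies in $\mathcal H(\mathbb F,r,s)$.*

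*Proof.* The form $z\mapsto q(ze_1^\top)$ is invariant under right multiplication by unit scalars. Its symmetric operator therefore commutes with right multiplication by $\mathbb F$, so the form equals $z^*Zz$ for a Hermitian $Z$. After subtracting $\langle Y,ZY\rangle$ from $q(Y)$, we may assume that $q(zy)=0$ for all $z,y$. It remains to show that $q=0$. This is immediate if $s=1$, so let $\mathbb F=\mathbb H$.

Let $Q$ be the symmetric bilinear form of $q$. Polarizing in $z$ and in $y$ gives
$$Q(zy,z'y')+Q(zy',z'y)=0.$$
Fix indices $i,j,k,l$. For $a,b\in\mathbb H$, set
$$\omega(a,b)=Q(a\,e_ie_j^\top,\ b\,e_ke_l^\top),\qquad\omega'(a,b)=Q(a\,e_ie_l^\top,\ b\,e_ke_j^\top).$$
The polarized identity gives $\omega(ac,bc')+\omega'(ac',bc)=0$ for all $a,b,c,c'\in\mathbb H$. Taking $c=c'=1$ yields $\omega'=-\omega$, so $\omega(ac,bc')=\omega(ac',bc)$. Taking $c'=1$ yields $\omega(ac,b)=\omega(a,bc)$. Together these give $\omega(a,b(c'c-cc'))=0$. Choosing $c,c'$ that do not commute shows that $\omega=0$. Hence $Q=0$. ∎

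**Theorem 4.** *Let $m\mid n$. Suppose that either $m\in\{2,4\}$ and $n\ge3m$, or $4\mid m$ and $n\ge12m^3$. Let $(\mathbb F,s)=(\mathbb C,1)$ if $m=2$, and $(\mathbb F,s)=(\mathbb H,m/4)$ otherwise. Then every $m$-exact subspace of $\mathbb S^n$ of dimension $D(n,m)$ is congruent to $\mathcal H(\mathbb F,n/m,s)$.*

*Proof.* Let $\mathcal L$ be such a space and write $n=(r+1)m$. The proof of Theorem 3 shows that the only optimal list for $rm$ is the single block $(\mathbb F,r,s)$. By Lemma 5, every regular $A\ne0$ has nullity $m$, and in any adapted coordinates
$$W=\mathbb R^{n-m}\cong\mathbb F^{r\times s},\qquad\mathcal Z=\mathcal H(\mathbb F,r,s).\tag{5}$$
In particular, every regular $A\neq0$ is a sum of PSD matrices in $\mathcal L$ of rank $m$.

Fix a regular $A\neq0$ and let $V=\ker A$. Since $\dim\mathcal L\ge2$, a positive definite element of $\mathcal L$ lies on a segment with both endpoints in $\partial\mathcal L$ (move in a traceless direction). So some element of $\partial\mathcal L$ does not vanish on $V$. By density, neither does some regular element. Hence some PSD matrix $C\in\mathcal L$ of rank $m$ does not vanish on $V$.

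By Lemma 2(a), $C$ is positive definite on $V$. Therefore $\mathbb R^n=V\oplus\ker C$, and this sum is orthogonal with respect to $P=A+C\succ0$. In coordinates adapted to $(A,P)$, we have $C=I_m\oplus0$ and $P=I$.

Let $z\in\mathbb F^{r\times1}$ be a unit vector. By (5), $\mathcal L$ contains the orthogonal projection $I_m\oplus(I-zz^*)$. Its kernel $\{zy:y\in\mathbb F^{1\times s}\}$ has dimension $m$, the least possible, so the nullity is locally constant there. By Lemma 2(a), the quadratic form of every $B\in\mathcal L$ is a multiple of the squared norm on this kernel. Lemma 7 then gives $B_{22}\in\mathcal Z$. Consequently,
$$\mathcal L=\left\{\begin{pmatrix}tI_m&X^\top\\X&Z\end{pmatrix}:\ t\in\mathbb R,\ X\in\mathcal E,\ Z\in\mathcal H(\mathbb F,r,s)\right\}.$$

Since $ds=m$, the space $E_1$ of Lemma 3(b) contains an isometry from $V$ onto $\mathbb F^{1\times s}$. Use it to identify these two spaces. Then $\mathcal E$ contains every map $y\mapsto zy$ with $z\in\mathbb F^{r\times1}$. Thus $\mathcal L\supseteq\mathcal H(\mathbb F,r+1,s)$, and the dimensions agree by Theorem 3. ∎

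**Remark 7.** Some lower bound on $n$ is needed in Theorems 3(b) and 4. For example, octonion multiplication and (4) give $D(16,8)=10$, while $\dim\mathcal H(\mathbb H,2,2)=6$. We have not optimized the threshold $12m^3$, and we do not classify the extremal spaces outside the cases of Theorem 4.
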